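# When is distributionally robust posterior estimation conservative? A sharp threshold and a coverage law

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust neural posterior estimation (DRO-NPE) is designed to give conservative credible regions, but its guarantees bound the size of the coverage error and leave its sign open. We determine the sign for the exact 2-Wasserstein objective, with no limit on model capacity. For regular posteriors on a box of joint dimension at least three, there is a sharp transition when the radius $\varepsilon$ crosses the Wasserstein distance $w$ between the simulations and their law. If $\varepsilon=cw$ with $0<c<1$, every near-minimiser is inconsistent and overconfident by a margin that does not vanish. If $c>1$, every near-minimiser is consistent, and its excess coverage at level $1-\alpha$ is $\sqrt{\varepsilon^2-w^2}\,G(\alpha)+o(\varepsilon)$ in $L^1(d\alpha)$, for an explicit function $G$. This function has positive integral over every upper range of credibility levels. In that sense, robust training becomes conservative exactly when the ambiguity set reaches the truth. Individual levels can still undercover, and we trace this to transport of the observations.

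## 1 Introduction

Neural posterior estimation (NPE) fits a conditional density to simulated pairs of parameters and data. With a limited simulation budget, its credible regions often cover the true parameter less frequently than they claim (Hermans et al., 2022). Proposed remedies include balancing (Delaunoy et al., 2023), coverage penalties (Falkiewicz et al., 2023) and cross-fitting (Regier, 2026).

Laplante et al. (2026) introduced DRO-NPE, which minimises the worst log-loss over a Wasserstein ball around the simulations. They show that this objective bounds the population loss once the ball contains the true law, and hence bounds Kullback–Leibler (KL) measures of miscoverage. These measures penalise overcoverage and undercoverage alike. They do not decide whether DRO-NPE is conservative, or which radius makes it so.

Neighbouring results do not decide this either. Dimension-free radii certify the risk of restricted model classes (Gao, 2023; Azizian et al., 2023). Conformal and related methods recalibrate sets around a fitted model (Patel et al., 2023; Long et al., 2026; Ohn, 2026). Bai et al. (2021) find the sign of the coverage error for linear quantile regression, without robustness. Transport-regularised density estimation goes back at least to Burger et al. (2012). The closest expansion is that of Bartl et al. (2021), who differentiate robust problems at radius zero around a fixed law. In our setting the centre is a random discrete measure, and the radius is as small as the spacing of its atoms.

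We make three contributions. First, we identify the coverage gain $G$ of robust training and determine its sign (Section 3). Second, we prove the sharp threshold and the coverage law (Theorem 4.1). To our knowledge, this is the first proof that Wasserstein-robust training yields conservative posteriors. Third, we exhibit a simulator on which DRO-NPE undercovers across the levels from 1% to 99% although its ball contains the truth, and we give a remedy (Section 5).

## 2 Background

**Posterior estimation and its robust version.** Let $\mathcal X$ and $\Theta$ be compact boxes, and let $\mathcal Z=\mathcal X\times\Theta\subset\mathbb R^d$ with $d\ge3$. The simulations $z_i=(x_i,\theta_i)$ are i.i.d. from a law $P$ with density $m(x)p(\theta\mid x)$, and $P_n$ is their empirical measure. We write $\nu f=\int f\,d\nu$.

Let $\mathcal Q$ consist of all Borel conditional densities $q(\theta\mid x)$ that are bounded away from zero. Put $\ell_q=-\log q$ and $\ell=\ell_p$. The laws with densities $p(\cdot\mid x)$ and $q(\cdot\mid x)$ are $P_x$ and $Q_x$. The joint law with marginal $\mu$ and conditional $q$ is $\mu\otimes q$. The DRO-NPE objective and its optimal value are
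$$
R_\varepsilon(q)=\sup\{\tilde P\ell_q:\ W_2(\tilde P,P_n)\le\varepsilon\},\qquad V_\varepsilon=\inf_{q\in\mathcal Q}R_\varepsilon(q),
$$
where $\tilde P$ ranges over laws on $\mathcal Z$. Our reference scale is
$$
w=w_n=\big(\mathbb E\,W_2^2(P_n,P)\big)^{1/2}.
$$

**Uncertainty quantification.** We describe highest-density regions through ranks.

**Definition 2.1 (Rank and excess coverage).** The rank $U_q(x,\theta)$ is the $Q_x$-probability of those $\theta'$ with $q(\theta'\mid x)<q(\theta\mid x)$, or with equal density and $\theta_1'\le\theta_1$. It is uniform under $Q_x$, and $\{U_q\ge\alpha\}$ is a highest-density region of mass $1-\alpha$. The excess coverage is
$$
\Gamma_q(\alpha)=P\{U_q\ge\alpha\}-(1-\alpha).
$$

Positive values mean conservativeness and negative values mean overconfidence. The integral $\int_0^1\Gamma_q$ is the signed area between the coverage curve and the diagonal. We write $U=U_p$. Under $P$, this rank is uniform and independent of $x$.

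**Assumption 2.2.** The functions $m$ and $p$ are positive and $C^2$. There is $K<\infty$ such that $P_x\{|\ell-a|\le h\}\le Kh$ for all $x$, $a$ and $h>0$.

The assumption is in force throughout. Its second part rules out plateaus, and holds for example for truncated Gaussian posteriors with at least two parameters. Lemma B.3 shows that $w\asymp n^{-1/d}$ and that $W_2(P_n,P)/w\to1$ in probability.

## 3 The coverage gain of robust training

An adversary with a small transport budget moves mass along $\nabla\ell$. The following function measures how this motion changes ranks.

**Definition 3.1 (Coverage gain).** Let $\Omega=(P\|\nabla\ell\|^2)^{1/2}>0$, and set
$$
G(\alpha)=-\Omega^{-1}\,\mathbb E_P[\nabla\ell\cdot\nabla U\mid U=\alpha].
$$

The rank $U$ is Lipschitz (Lemma A.1), so $G$ is bounded. Let $\rho_x$ be the density of $\ell$ under $P_x$, and put
$$
b=\nabla_x\ell,\qquad \bar b=\mathbb E[b\mid x,U],\qquad B_x(\alpha)=\mathbb E[b\,\mathbf 1\{U\le\alpha\}\mid x].
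$$

**Proposition 3.2.** For almost every $\alpha$,
$$
\Omega G(\alpha)=\mathbb E\big[\rho_x(\ell)\|\nabla_\theta\ell\|^2\mid U=\alpha\big]+\mathbb E\big[\rho_x(\ell)\|b-\bar b\|^2\mid U=\alpha\big]+\frac12\frac{d}{d\alpha}\mathbb E\|B_x(\alpha)\|^2, \tag{1}
$$
and the first term is strictly positive. Consequently $\int_0^\alpha G>0$ for every $\alpha\in(0,1]$. If $\rho_x$ does not depend on $x$, then $G>0$ almost everywhere.

The proof is in Appendix A. Transport of the parameter helps at almost every level. Only the last term of (1) can be negative, and it comes from transport of the observation.

## 4 A sharp threshold for DRO-NPE

**The exact objective.** Our main result covers every estimator that nearly solves the robust problem, however it is parametrised or computed.

**Theorem 4.1.** Let $\varepsilon=\varepsilon_n\to0$ be deterministic, and let $\hat q\in\mathcal Q$ be any estimator with $R_\varepsilon(\hat q)\le V_\varepsilon+o_P(\varepsilon^2)$.

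(a) Suppose $\varepsilon/w\to c\in(0,1)$. Then $\sup_\alpha\Gamma_{\hat q}(\alpha)\le o_P(1)$. There is also $c'>0$, depending only on $P$ and $c$, such that with probability tending to one
$$
\int_0^1\Gamma_{\hat q}(\alpha)\,d\alpha\le-c'\qquad\text{and}\qquad \mathrm{TV}(P,m\otimes\hat q)\ge c'.
$$

(b) Suppose $\liminf\varepsilon/w>1$. Then
$$
\int_0^1\Big|\Gamma_{\hat q}(\alpha)-\sqrt{\varepsilon^2-w^2}\;G(\alpha)\Big|\,d\alpha=o_P(\varepsilon). \tag{2}
$$
Moreover $\mathrm{KL}(P\,\|\,m\otimes\hat q)=o_P(\varepsilon)$ and $V_\varepsilon=P\ell+\Omega\sqrt{\varepsilon^2-w^2}+o_P(\varepsilon)$.

Combining (2) with Proposition 3.2 and Markov's inequality gives the sign.

**Corollary 4.2.** In case (b), for each $\alpha\in(0,1]$ we have $\int_0^\alpha\Gamma_{\hat q}>0$ with probability tending to one. The set of levels where $G\neq0$ and $\Gamma_{\hat q}$ does not have the sign of $G$ has measure $o_P(1)$.

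With probability tending to one, the ball misses $P$ in case (a) and contains it in case (b). Containment was known to be sufficient for a risk bound. The theorem shows that it is the boundary between overconfidence and conservativeness, with constant exactly one. It also improves the excess risk from order $\varepsilon$ (Laplante et al., 2026) to $o(\varepsilon)$ in this setting.

The square root has a geometric meaning. The adversary spends $w^2$ of its budget on spreading the atoms of $P_n$ into a smooth law. It spends the rest on a large-scale motion, which is asymptotically orthogonal to the spreading. Only this second part buys coverage.

The infimum $V_\varepsilon$ is approached by continuous densities (Lemma B.1). Hence any family of networks that approximates continuous conditional log-densities uniformly contains admissible estimators.

The proof is in Appendix B. Its main obstacle is that the worst-case law may have a singular $x$-marginal, whereas coverage is evaluated under $m$. We overcome this by constructing a near-optimal transport potential whose average vanishes along *every* fibre $\{x\}\times\Theta$. The constant one relies on a random matching theorem of Huesmann et al. (2024).

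**The tractable objective.** In practice Laplante et al. (2026) minimise
$$
J(q)=P_n\ell_q+\varepsilon\,(P_n\|\nabla\ell_q\|^2)^{1/2}.
$$
This is unbounded below on $\mathcal Q$, since $q$ can be constant and arbitrarily large near each simulation. When capacity is limited, the same gain $G$ appears, and the radius need not exceed $w$.

**Proposition 4.3.** Let $\mathcal Q_n\subset\mathcal Q$ be classes whose losses are uniformly bounded in $C^1$ and have a $1/n$-net in $C^1$ of size $e^{v_n}$, with $v_n\ge1$. Let $v_n/n+n^{-1/2}\ll\varepsilon\ll1$. Fix $\alpha$ and put $f=(\alpha-U)_+-\alpha^2/2$. Suppose that $\hat q\in\mathcal Q_n$ satisfies $J(\hat q)\le J(p)+o_P(\varepsilon)$, and that the derivative of $J$ along $q_a\propto\hat qe^{af}$ at $a=0$ is $o_P(\varepsilon)$. Then
$$
\int_0^\alpha\Gamma_{\hat q}=\varepsilon\int_0^\alpha G+o_P(\varepsilon).
$$

The derivative condition is an assumption on the richness of the model and on the optimiser. Theorem 4.1 needs no such condition.

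## 5 Examples

### 5.1 Undercoverage with the truth in the ball

**Proposition 5.1.** For each $\alpha_0\in(0,1/2)$, some law on $[0,1]^3$ satisfies Assumption 2.2 and has $G<0$ on $[\alpha_0,1-\alpha_0]$.

*Proof.* Let $x$ be uniform on $[0,1]^2$. Take $g(\theta)=\theta(1-\theta)^k$ with an integer $k>2/\alpha_0$, and set
$$
p(\theta\mid x)=\tfrac12+\theta+\eta\sin(2\pi Nx_1)\,g'(\theta),\qquad N\in\mathbb N.
$$
Fix $\eta>0$ so small that $p$ and $\partial_\theta p$ lie in $[1/4,2]$. Then Assumption 2.2 holds and $U$ is the conditional distribution function. Hence
$$
-\nabla\ell\cdot\nabla U=\partial_\theta p+(2\pi N\eta)^2\cos^2(2\pi Nx_1)\,gg'/p .
$$
If $U\in[\alpha_0,1-\alpha_0]$, then $\theta\in[\alpha_0/2,1-\alpha_0/2]$, where $gg'\le-c_0<0$. Since $x$ is independent of $U$, we get $\Omega G\le2-(\pi N\eta)^2c_0$ at these levels. This is negative for large $N$. ∎

Take $\alpha_0=0.01$. By Corollary 4.2, DRO-NPE above the threshold undercovers at all but a vanishing fraction of the levels between 1% and 99%.

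### 5.2 Restoring coverage

Replace the transport cost by $\|\theta-\theta'\|^2+\kappa^2\|x-x'\|^2$. This amounts to rescaling $x$, so Theorem 4.1 applies for each fixed $\kappa$. The last two terms of (1) are multiplied by $\kappa^{-2}$, and the first is unchanged. Therefore, for every $P$, the measure of $\{G\le0\}$ tends to zero as $\kappa\to\infty$. By Lemma B.3, the price is a threshold that is larger by the factor $\kappa^{\dim\mathcal X/d}$.

## 6 Conclusion

With unlimited capacity, DRO-NPE passes from persistent overconfidence to a small, explicit surplus of coverage when its ball reaches the true law. The surplus is positive over every upper range of levels. Its sign at a single level depends on the relative cost of moving observations.

The results are asymptotic and assume a positive density on a box. The expansion (2) holds in $L^1$ over levels, and we do not prove it uniformly in the level. Theorem 4.1 also leaves out the cases $\varepsilon/w\to1$ and $\varepsilon/w\to0$.

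# Appendix

Appendix A contains deterministic facts about coverage, and Appendix B analyses the robust problem. Constants $C$ may depend on $P$ and may change from line to line.

## A Theory: ranks and expected coverage

We first show that coverage is linear in $q$ up to a second-order error.

**Lemma A.1.** The rank $U$ is Lipschitz on $\mathcal Z$. For every $q\in\mathcal Q$,
$$
\int_0^1\big|\Gamma_q(\alpha)-(P-m\otimes q)\{U\ge\alpha\}\big|\,d\alpha\le C\,\mathrm{KL}(P\,\|\,m\otimes q).
$$

*Proof.* Ties have probability zero, so $U(z)=P_x\{\ell(x,\cdot)\ge\ell(z)\}$. Moving $z$ by $h$ changes the density, and both sides of this inequality, by $O(\|h\|)$. Assumption 2.2 then gives the Lipschitz bound.

Fix $x$ and let $H^2=\int(\sqrt p-\sqrt q)^2d\theta\le\mathrm{KL}(P_x\|Q_x)$. The contribution of $x$ to $\Gamma_q(\alpha)$ is $(P_x-Q_x)\{U_q\ge\alpha\}$. It therefore suffices to show that $\int|p-q|\,|U_q-U|\,d\theta\le CH^2$.

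Put $\delta=|\ell_q-\ell|$. The set $\{\delta>1\}$ has mass $O(H^2)$ under both $P_x$ and $Q_x$. Off this set $|p-q|\le2p\delta$, and $P_x[\delta^2;\delta\le1]=O(H^2)$.

Let $\theta,\theta'$ be independent draws from $P_x$. The densities $p$ and $q$ order them in the same way outside the event $E=\{|\ell-\ell'|\le\delta+\delta'\}$. Hence
$$
|U_q-U|\le\mathrm{TV}(P_x,Q_x)+\Pr(E\mid\theta).
$$
Since $\mathrm{TV}^2\le H^2$, only $\mathbb E[\delta;\,E,\ \max(\delta,\delta')\le1]$ remains. By symmetry it is at most
$$
2\,\mathbb E[\delta;\ \delta\le1,\ |\ell-\ell'|\le2\delta]\le4K\,P_x[\delta^2;\delta\le1]=O(H^2).\qquad∎
$$

Next, a density that approaches $p$ weakly but not strongly must be overconfident. Let $\beta_x(q)$ be the supremum of $|\int(q-p)\chi\,d\theta|$ over 1-Lipschitz $\chi:\Theta\to[0,1]$, and let $\beta(q)=\int\beta_x(q)\,m(x)\,dx$.

**Lemma A.2.** We have $\sup_\alpha\Gamma_q(\alpha)\le C\sqrt{\beta(q)}$. If $\mathrm{TV}(P,m\otimes q)\ge c_1>0$, then $\int_0^1\Gamma_q\le-c_2+C\sqrt{\beta(q)}$, where $c_2>0$ depends only on $c_1$ and $P$.

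*Proof.* Fix $x$. Let $A_\alpha=\{U_q\ge\alpha\}$, and let $\tau_\alpha$ be the $\alpha$-quantile of $q$ under $Q_x$. Almost everywhere, $q\ge\tau_\alpha$ on $A_\alpha$ and $q\le\tau_\alpha$ off it.

For $\eta\in(0,1]$ set $\chi=\min\{1,(p-\tau_\alpha)_+/\eta\}$. The function $(q-p)(\mathbf 1_{A_\alpha}-\chi)$ is nonnegative where $p\le\tau_\alpha$ or $p\ge\tau_\alpha+\eta$, and is at least $-\eta$ elsewhere. Thus
$$
(Q_x-P_x)(A_\alpha)\ge I_x(\alpha)-C\eta-C\beta_x(q)/\eta,\qquad I_x(\alpha)=\int_{A_\alpha\cap\{p\le\tau_\alpha\}}(q-p)\,d\theta\ge0 .
$$
Averaging over $x$ and optimising over $\eta$ proves the first claim.

For the second, let $a(\alpha)=\min\{\tau_\alpha,\|p\|_\infty+1\}$ and take $h,k\in(0,1)$. Suppose $\theta$ satisfies
$$
q\ge p+k,\qquad U_q>h,\qquad a(U_q-h)\ge a(U_q)-k .
$$
Since $\tau_{U_q}=q$ almost everywhere, such a point lies in $A_\alpha\cap\{p\le\tau_\alpha\}$ for all $\alpha\in(U_q-h,U_q)$. The function $a$ is monotone and bounded, and $U_q$ is uniform under $Q_x$. By Markov's inequality, the last two conditions fail on $Q_x$-mass at most $Ch/k$. Therefore
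$$
\int_0^1I_x(\alpha)\,d\alpha\ge h\big(\mathrm{TV}(P_x,Q_x)-Ck-Ch/k\big).
$$
Average over $x$, and choose first $k$ and then $h$ small in terms of $c_1$. ∎

**Proof of Proposition 3.2.** The function $F(x,a)=P_x\{\ell\ge a\}$ is Lipschitz, as in Lemma A.1, and $\partial_aF=-\rho_x$. The pair $(x,\ell)$ has a density, so the chain rule applies almost everywhere to $U=F(x,\ell)$.

Let $k$ be smooth and compactly supported, with primitive $\hat k$ vanishing at $-\infty$. Differentiate the identity $\int kF\,da=P_x\hat k(\ell)$ in $x$, using $\nabla_xp=-pb$. Since $k$ is arbitrary,
$$
\nabla_xF(x,a)=\rho_x(a)\,\mathbb E[b\mid x,\ell=a]-\mathbb E[b\,\mathbf 1\{\ell\ge a\}\mid x].
$$
Given $x$, the variables $\ell$ and $U$ determine each other almost surely. Hence
$$
\nabla_\theta U=-\rho_x(\ell)\nabla_\theta\ell,\qquad\nabla_xU=-\rho_x(\ell)(b-\bar b)-B_x(U).
$$
Multiply by $-\nabla\ell$ and condition on $(x,U)$. Since $B_x'(U)=\bar b$ and $U$ is independent of $x$, we obtain (1).

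Suppose the first term of (1) vanished on a set $A$ of positive measure, and put $g(u)=|A\cap[0,u]|$. Then $\nabla_\theta g(U)=0$ almost everywhere, so $g(U)$ is constant in $\theta$. This contradicts the uniformity of $U$.

The last term of (1) integrates over $[0,\alpha]$ to $\frac12\mathbb E\|B_x(\alpha)\|^2\ge0$, so $\int_0^\alpha G>0$. Finally, if $\rho_x$ does not depend on $x$, then $\nabla U=-\rho_x(\ell)\nabla\ell$, and $\Omega G$ is at least the first term. ∎

## B Theory: the robust objective

### B.1 Duality and bounded potentials

The first lemma combines Wasserstein duality (Gao and Kleywegt, 2023) with the duality between log-loss and entropy (Grünwald and Dawid, 2004; Farnia and Tse, 2016).

**Lemma B.1.** Let $\varepsilon>0$.

(i) For Borel $f:\mathcal Z\to\mathbb R$ bounded above,
$$
\sup_{W_2(\tilde P,P_n)\le\varepsilon}\tilde Pf=\min_{\lambda\ge0}\Big\{\lambda\varepsilon^2+\frac1n\sum_i\sup_z\big(f(z)-\lambda\|z-z_i\|^2\big)\Big\}.
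$$

(ii) The ball contains a law $P^*$, with $x$-marginal $m^*$, such that $P^*\ell_q=V_\varepsilon+\mathrm{KL}(P^*\|m^*\otimes q)$ for all $q\in\mathcal Q$. The infimum $V_\varepsilon$ is unchanged if $q$ is required to be continuous.

*Proof.* In (i), the left side is a finite, nondecreasing, concave function of $\varepsilon^2$. Any supergradient $\lambda$ attains equality.

For (ii), apply Sion's minimax theorem to $\tilde P[-f+\log\int e^{f}d\theta]$, with $f\in C(\mathcal Z)$ and $\tilde P$ in the weakly compact ball. By Jensen's inequality and the Donsker–Varadhan formula, the infimum over $f$ is the conditional entropy of $\theta$ given $x$ under $\tilde P$. Let $P^*$ maximise this entropy. The maximum is finite, because the ball contains laws with bounded conditional density. For any $q\in\mathcal Q$, the loss $P^*\ell_q$ exceeds this maximum by the stated divergence. Both claims follow. ∎

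For bounded $\psi$ on $\mathcal Z$, $a\ge0$ and $y\in\mathbb R^d$, define the transform
$$
\psi^a(y)=\sup_{z\in\mathcal Z}\{\psi(z)-a\|z-y\|^2/w^2\}.
$$
Call $\psi$ an *$M$-potential* if $|\psi|\le M$ and $\mathrm{Lip}(\psi)\le M/w$. Potentials below can be chosen measurably, by using a countable dense family.

For finite measures on an open cube, $Wb$ denotes the quadratic transport distance in which any amount of mass may be sent to, or taken from, the boundary. We use the following result.

**Theorem B.2 (Huesmann et al., 2024).** Let $d\ge3$, and let $\Lambda_n$ be the empirical measure of $n$ i.i.d. points from the uniform law $\Lambda$ on $(0,1)^d$. Then $n^{2/d}\,\mathbb EW_2^2(\Lambda_n,\Lambda)$ and $n^{2/d}\,\mathbb E\,Wb^2(\Lambda_n,\Lambda)$ converge to the same constant $c_d\in(0,\infty)$.

**Lemma B.3.** We have $n^{2/d}w^2\to c_d\int(mp)^{1-2/d}$, and $W_2(P_n,P)/w\to1$ in probability. For each $\gamma>0$ there is $M$ such that, with probability tending to one, some $M$-potential satisfies
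$$
P\psi-P_n\psi^1\ge1-\gamma .
$$

*Proof.* The first limit is due to Huesmann et al. (2024), and we recall its upper bound. Cut $\mathcal Z$ into a fixed number of small boxes that are nearly cubes. On each box, the conditioned law is the image of the uniform law on a cube of equal volume, under a map with Lipschitz constant close to one (Ambrosio et al., 2022, Proposition 2.4). Correcting the masses of the boxes costs $O(1/n)$ in expectation, because $W_2(\cdot,P)$ is at most a constant times the $L^2$ distance of the densities (their Lemma 2.2). Theorem B.2 and refinement of the partition give
$$
\limsup n^{2/d}w^2\le c_d\int(mp)^{1-2/d}.
$$
Also $w\ge n^{-1/d}/C$, since the density is bounded.

Let $T_M$ be the optimal transport cost between $P$ and $P_n$ for the cost $c_M(z,z')=\min\{\|z-z'\|^2/w^2,M\}$. Consider the grid cubes of side $Ln^{-1/d}$ inside $\mathcal Z$. Given a coupling, keep the pairs that lie in a common cube. For every other pair, send each endpoint to the nearest boundary point of its own cube. For $M\ge CL^2$, this shows that
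$$
w^2T_M\ge\sum_{\text{cubes}}Wb^2(P_n,P).
$$

Rescale the cube containing $z$ to the unit cube, and multiply masses by $n$. The sample in it converges in total variation to a Poisson process $\Pi_\lambda$ of intensity $\lambda=L^dm(x)p(\theta\mid x)$. The reference density converges uniformly to $\lambda$. By Fatou's lemma,
$$
\liminf_n\ n^{2/d}w^2\,\mathbb ET_M\ge\int L^{2-d}\,\mathbb E\,Wb^2(\Pi_\lambda,\lambda\Lambda)\,dz .
$$
If $\Pi_\lambda$ has $N$ points, dilation about the centre gives $Wb^2(N\Lambda,\lambda\Lambda)\le C(N-\lambda)^2/\lambda$, whose mean is bounded. Theorem B.2 therefore gives $\mathbb E\,Wb^2(\Pi_\lambda,\lambda\Lambda)\sim c_d\lambda^{1-2/d}$ as $\lambda\to\infty$.

Since $\mathbb ET_M\le1$, letting $L\to\infty$ proves the first claim. It also shows that $\liminf\mathbb ET_M\ge1-\gamma/2$ for large $M$. Changing one simulation changes $T_M$ by at most $M/n$, so $T_M-\mathbb ET_M\to0$ in probability. The variable $W_2^2(P_n,P)/w^2$ dominates every $T_M$ and has mean one, so it tends to one in probability.

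Finally, Kantorovich duality gives $T_M=P\psi-\frac1n\sum\phi_i$ with $\psi=\min_i\{\phi_i+c_M(\cdot,z_i)\}$. After adding a common constant, $\psi$ is an $M$-potential for $M\ge4$, and $\psi^1(z_i)\le\phi_i$. ∎

### B.2 Averaging along every fibre

Define
$$
\|g\|_{\rm fib}=\sup_{x\in\mathcal X}\ \sup_\chi\Big|\int_\Theta g(x,\theta)\chi(\theta)\,d\theta\Big|,
$$
where $|\chi|\le1$ and $\mathrm{Lip}(\chi)\le w^{-1/2}$. Divide $\mathcal Z$ dyadically into congruent *cells* of side $\asymp w^{7/8}$. Write $\bar g$ for the cellwise Lebesgue average of $g$.

Let $S$ translate each cell cyclically in the $x$ directions. The shifts are independent across cells, independent of the data, and uniform on a dyadic lattice of spacing $\asymp w^2$. Let $S^-$ use the opposite shifts.

**Lemma B.4 (Shuffling).** Let $y_1,\dots,y_n$ be independent of $S$ and i.i.d. from a law on $\mathbb R^d$ that tends to $P$ in total variation. On an enlarged probability space there is an i.i.d. sample $y'_{1:n}$ from $P$ such that the following hold for each fixed $M$.

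(i) Uniformly over $|g|\le M$, $a\ge1/M$ and cellwise constant $|k|\le M$,
$$
\frac1n\sum_i(g\circ S+k)^a(y_i)\le\frac1n\sum_ig^a(y_i')+Pk+o_P(1).
$$
If the $y_i$ lie in $\mathcal Z$, the same holds with the samples exchanged and $S^-$ in place of $S$.

(ii) If an $M$-potential $g$ and a cellwise constant $|k|\le M$ are functions of $y'_{1:n}$, then $\|k\,(g\circ S-\bar g)\|_{\rm fib}=o_P(1)$.

*Proof.* Let $\bar P$ have density $\overline{mp}$. It is invariant under $S$ and tends to $P$ in total variation. Couple $y_i$ maximally to $\tilde y_i\sim\bar P$, independently of $S$. The points $S\tilde y_i$ are then i.i.d. from $\bar P$ and independent of $S$. Couple them maximally, through a fixed kernel, to $y_i'\sim P$. Thus $y'_{1:n}$ is independent of $S$, and $y_i'=Sy_i$ with probability $1-o(1)$.

(i) For all but $o_P(n)$ indices, $y_i'=Sy_i$ and both points are at distance at least $w^{15/16}$ from the boundary of their cell. For these indices, $S$ is a translation on the ball of that radius about $y_i$. The suprema defining the transforms can be restricted to distance $O(w)$, so
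$$
(g\circ S+k)^a(y_i)=g^a(y_i')+k(y_i').
$$
For the other indices, the left term is at most $2M$ and $g^a(y'_i)\ge-M$. There are $o(n)$ cells, so $\frac1n\sum k(y_i')-Pk=o_P(1)$ uniformly in $k$. The exchanged statement has the same proof.

(ii) Condition on $y'_{1:n}$. Replace $g$ by its average in $x$ over the boxes of the shift lattice. This changes $g$ by $O(w)$, preserves $\bar g$, and leaves only polynomially many distinct fibres.

On a given fibre, the averages of $k(g\circ S-\bar g)$ over its sections by different cells are independent, centred and bounded. Group these sections into dyadic blocks of side $\asymp w^{3/4}$. Each block contains at least $w^{-1/8}/C$ sections. By Hoeffding's inequality and a union bound, the block averages are $o_P(1)$ uniformly over blocks and fibres. Each admissible $\chi$ varies by $O(w^{1/4})$ on a block, which completes the proof. ∎

### B.3 Proof of Theorem 4.1(b)

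Put $s=\sqrt{\varepsilon^2-w^2}$ and $t=s/\Omega$, so that $s\asymp t\asymp\varepsilon$. Note that $n^{-1/2}=o(w)$.

Fix $\gamma\in(0,1)$. Bounds written with $\lesssim$, $O(\cdot)$ or $C$ hold with probability tending to one, with constants independent of $\gamma$. Terms $o(\cdot)$ and $o_P(\cdot)$ may depend on $\gamma$.

A *plan* is a pair $(I,Z)$ with $I$ uniform on $\{1,\dots,n\}$, $Z\in\mathcal Z$ and $\mathrm E\|Z-z_I\|^2\le\varepsilon^2$. Here $\mathrm E$ integrates over the plan only.

**Step 1: a smooth adversary.** Cosine polynomials on the box are dense in $H^1(\mathcal Z)$. Choose one, $u$, with
$$
\|\nabla u-\nabla\ell\|_{L^2(P)}\le\gamma,\qquad\|\nabla u\|_{L^2(P)}<\Omega .
$$
Its gradient is tangent to the faces. For large $n$, the map $T=\mathrm{id}+t\nabla u$ is therefore a diffeomorphism of $\mathcal Z$. The law $P^t=T_\#P$ has density $mp-t\operatorname{div}(mp\nabla u)+o(t)$, uniformly. Integration by parts gives
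$$
P^tf=Pf+tP[\nabla\ell\cdot\nabla f]+O(\gamma\varepsilon) \tag{3}
$$
uniformly over 1-Lipschitz $f$.

Let $(I,Y)$ couple $P_n$ and $P$ optimally. By Taylor's theorem,
$$
\mathrm E[\nabla u(Y)\cdot(Y-z_I)]=(P-P_n)u+o_P(w)=o_P(w).
$$
Therefore $Z^t=T(Y)$ satisfies
$$
\mathrm E\|Z^t-z_I\|^2=w^2+t^2\|\nabla u\|_{L^2(P)}^2+o_P(\varepsilon^2)<\varepsilon^2,
$$
and $(I,Z^t)$ is a plan. Since $\mathrm{KL}(P^t\|P)=o(\varepsilon)$, equation (3) gives
$$
P^t\ell_q=P\ell+t\Omega^2+\mathrm{KL}(P^t\|m\otimes q)+O(\gamma\varepsilon)\qquad\text{for all }q\in\mathcal Q. \tag{4}
$$

**Step 2: a nearly optimal posterior.** The points $y_i=z_i+t\nabla\ell(z_i)$ are i.i.d., and their law tends to $P$ in total variation by the change of variables formula. Apply Lemma B.4 to them. Let $g$ be the potential that Lemma B.3 provides for $y'_{1:n}$. Then $\psi=g\circ S-\bar g$ is bounded by a constant depending on $\gamma$, and
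$$
\|\psi\|_{\rm fib}=o_P(1),\qquad\frac1n\sum_i\psi^1(y_i)\le-1+2\gamma .
$$
Let $q^\circ\propto p\exp(-w^2\psi/2t)$. Since $w^2/t=O(w)$, its normaliser is $1+o_P(w)$ uniformly in $x$, and
$$
q^\circ=p\,\big(1-w^2\psi/2t+o_P(w)\big)\quad\text{uniformly on }\mathcal Z. \tag{5}
$$
Define
$$
\sigma_i(z)=w^2\psi^1(y_i)+\|z-y_i\|^2-w^2\psi(z)\ge0,\qquad\phi_i^\circ=\ell(z_i)+\frac t2\|\nabla\ell(z_i)\|^2+\frac{w^2}{2t}\psi^1(y_i).
$$
Expanding $\|z-y_i\|^2$ and $\ell(z)$ about $z_i$ yields
$$
\ell_{q^\circ}(z)=\phi_i^\circ+\frac{\|z-z_i\|^2-\sigma_i(z)}{2t}+O(\|z-z_i\|^2)+o_P(w). \tag{6}
$$
Now $(\varepsilon^2-w^2)/2t=t\Omega^2/2$. Averaging (6) shows that every plan satisfies
$$
\mathrm E\,\ell_{q^\circ}(Z)+\mathrm E\,\sigma_I(Z)/2t\le P\ell+t\Omega^2+C\gamma\varepsilon. \tag{7}
$$
Since $\gamma$ is arbitrary, (4) and (7) prove
$$
V_\varepsilon=P\ell+\Omega s+o_P(\varepsilon). \tag{8}
$$

Let $(I,Z^*)$ be a plan with $Z^*\sim P^*$, sharing the index $I$ with $Z^t$. From now on, $(Z,\nu,\mu)$ stands for either $(Z^t,P^t,m)$ or $(Z^*,P^*,m^*)$. By (4), (8) and Lemma B.1, in both cases
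$$
\nu\ell_q\ge V_\varepsilon-C\gamma\varepsilon+\mathrm{KL}(\nu\|\mu\otimes q)\qquad\text{for all }q\in\mathcal Q.
$$
Combining this with (7) and the near-optimality of $\hat q$ gives
$$
\mathrm E\,\sigma_I(Z)\lesssim\gamma\varepsilon^2,\qquad R_\varepsilon(\hat q)-\nu\ell_{\hat q}\lesssim\gamma\varepsilon,\qquad\mathrm{KL}(\nu\|\mu\otimes q^\circ)+\mathrm{KL}(\nu\|\mu\otimes\hat q)\lesssim\gamma\varepsilon. \tag{9}
$$

Let $L=\log(dP^t/d(m\otimes\hat q))$. Then
$$
\mathrm{KL}(P\|m\otimes\hat q)=\mathrm{KL}(P\|P^t)+P^tL+(P-P^t)L .
$$
Pinsker's inequality gives $P^t|L|\le P^tL+\sqrt{2P^tL}=o_P(1)$. Since $|dP/dP^t-1|/t$ is bounded, the last term is $o_P(\varepsilon)$. As $\gamma$ is arbitrary,
$$
\mathrm{KL}(P\|m\otimes\hat q)=o_P(\varepsilon). \tag{10}
$$

**Step 3: complementary slackness.** Let $\lambda$ be optimal in Lemma B.1(i) for $\ell_{\hat q}$. For any radius $\varepsilon'$,
$$
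V_{\varepsilon'}\le R_\varepsilon(\hat q)+\lambda(\varepsilon'^2-\varepsilon^2).
$$
Take $\varepsilon'^2=w^2+(1\pm\eta)^2s^2$ with fixed $\eta\in(0,1)$, and apply (8) at both radii. This gives $\pm\eta\Omega s\le\lambda s^2(\eta^2\pm2\eta)+o_P(\varepsilon)$. Hence $2t\lambda\to1$ in probability.

Let $\hat\phi_i=\sup_z(\ell_{\hat q}(z)-\lambda\|z-z_i\|^2)$, and write
$$
\ell_{\hat q}(z)=\hat\phi_i+\lambda\|z-z_i\|^2-\hat\sigma_i(z),\qquad\hat\sigma_i\ge0 .
$$
Then $\mathrm E\hat\sigma_I(Z)\le R_\varepsilon(\hat q)-\nu\ell_{\hat q}\lesssim\gamma\varepsilon$. Subtract this representation from (6) and put $\delta=\log(\hat q/q^\circ)$. In both cases,
$$
\mathrm E\big|\delta(Z)-(\phi_I^\circ-\hat\phi_I)\big|\lesssim\gamma\varepsilon .
$$
The two plans share $I$, so
$$
\mathrm E|\delta(Z^*)-\delta(Z^t)|\lesssim\gamma\varepsilon. \tag{11}
$$

**Step 4: from the marginal $m^*$ to the marginal $m$.** Let $\mathcal F$ be the class of 1-Lipschitz $f$ with $P_xf=0$ for every $x$. It is uniformly bounded, and all estimates below are uniform over it. Put
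$$
\xi=2\tanh(\delta/2)=\frac{2(\hat q-q^\circ)}{\hat q+q^\circ},\qquad\text{so that}\qquad\hat q-q^\circ=\xi q^\circ+\frac{(\hat q-q^\circ)^2}{\hat q+q^\circ}.
$$
By (9), the squared Hellinger distances between $\nu$, $\mu\otimes q^\circ$ and $\mu\otimes\hat q$ are $O(\gamma\varepsilon)$. The same bound therefore holds for the integral of the last fraction against $\mu(dx)\,d\theta$, and for the integrals of $\xi^2$ under $\mu\otimes q^\circ$ and $\nu$. By Cauchy–Schwarz, it also holds for $|(\nu-\mu\otimes q^\circ)(\xi f)|$.

Equation (5) and the fibre bound give $(\mu\otimes q^\circ)f=o_P(w)$ for any marginal $\mu$. Consequently, in both cases,
$$
(\mu\otimes\hat q)f=\nu(\xi f)+O(\gamma\varepsilon).
$$
The function $\xi$ is 1-Lipschitz in $\delta$. By (11),
$$
|P^*(\xi f)-P^t(\xi f)|\lesssim\mathrm E|\xi(Z^*)-\xi(Z^t)|+\varepsilon\,(P^t\xi^2)^{1/2}\lesssim\gamma\varepsilon .
$$
Lemma B.1 gives $\mathrm{KL}(P^*\|m^*\otimes\hat q)=o_P(\varepsilon^2)$, so $(m^*\otimes\hat q)f=P^*f+o_P(\varepsilon)$ by Pinsker's inequality. Altogether,
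$$
(m\otimes\hat q)f=P^*f+O(\gamma\varepsilon). \tag{12}
$$

**Step 5: the two adversaries have the same drift.** Let $r=\sqrt\varepsilon$. Take $\chi:\mathcal Z\to[0,1]$ with $\mathrm{Lip}(\chi)\le C/r$, vanishing within distance $r$ of $\partial\mathcal Z$. Let $h=\pm\sqrt\gamma\,\varepsilon e_j$, where $e_j$ is a coordinate vector. Multiplying $\sigma_I(Z+h)\ge0$ by $\chi(Z)$ and averaging gives
$$
-2h\cdot\mathrm E[\chi(Z)(Z-y_I)]\le\mathrm E\sigma_I(Z)+\|h\|^2+w^2\big|\mathrm E[\chi(Z)(\psi(Z+h)-\psi(Z))]\big| .
$$
By (5) and (9), $\mathrm{TV}(\nu,\mu\otimes p)=o_P(1)$. Translation by $h$ maps fibres to fibres, and $1/r\le w^{-1/2}$. The fibre bound therefore makes the last term $o_P(w^2)$. Using (9),
$$
\|\mathrm E[\chi(Z)(Z-y_I)]\|\lesssim\sqrt\gamma\,\varepsilon. \tag{13}
$$

Since $W_2(\nu,P)\lesssim\varepsilon=o(r)$, the layer of width $2r$ along $\partial\mathcal Z$ has $\nu$-mass $o_P(1)$. Also $\mathrm E\|Z-y_I\|^2\lesssim\varepsilon^2$. A cutoff and Cauchy–Schwarz therefore extend (13) to all $\chi$ with $|\chi|\le C$ and $\mathrm{Lip}(\chi)\le C/r$.

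Given $f\in\mathcal F$, extend it to a Lipschitz function on $\mathbb R^d$, mollify at scale $r$, and subtract the conditional mean under $P_x$. The result $\tilde f$ lies in $C\mathcal F$, with $\|f-\tilde f\|_\infty\le Cr$ and $\|\nabla^2\tilde f\|_\infty\le C/r$. By Taylor's theorem and (13),
$$
P^*\tilde f-P^t\tilde f=\mathrm E[\nabla\tilde f(Z^*)\cdot(Z^*-y_I)]-\mathrm E[\nabla\tilde f(Z^t)\cdot(Z^t-y_I)]+O(\varepsilon^2/r)=O(\sqrt\gamma\,\varepsilon).
$$
By (9) and Pinsker's inequality,
$$
|(m\otimes\hat q-P^t)(f-\tilde f)|\lesssim r\sqrt{\gamma\varepsilon}=\sqrt\gamma\,\varepsilon .
$$
Apply (12) to $\tilde f$ and (3) to $f$. Since $\gamma$ is arbitrary,
$$
\sup_{f\in\mathcal F}\big|(m\otimes\hat q)f-tP[\nabla\ell\cdot\nabla f]\big|=o_P(\varepsilon). \tag{14}
$$

**Step 6: coverage.** For measurable $k:[0,1]\to[-1,1]$, let $\hat k(u)=\int_0^uk$ and $f=\hat k(U)-\int_0^1\hat k$. Then $f\in C\mathcal F$ and $\nabla f=k(U)\nabla U$ almost everywhere. By Lemma A.1, (10) and (14),
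$$
\int_0^1k\,\Gamma_{\hat q}=-(m\otimes\hat q)f+o_P(\varepsilon)=s\int_0^1k\,G+o_P(\varepsilon)
$$
uniformly in $k$. Taking the supremum over $k$ proves (2). ∎

### B.4 Proof of Theorem 4.1(a)

Let $P^\circ$ minimise $\mathrm{KL}(\cdot\|P)$ over the ball, and let $D$ be the minimum. Define
$$
\mathcal D(a,\psi)=a\varepsilon^2/w^2+P_n\psi^a+\log Pe^{-\psi}.
$$
For bounded Borel $\psi$ and $a\ge0$, we have $\mathcal D(a,\psi)\ge P^\circ\psi+\log Pe^{-\psi}\ge-D$.

**Step 1: a bounded dual solution.** Fix $\gamma\in(0,1)$. We claim that there is $M$ with the following property. For large $n$, with probability at least $1-\gamma$, some $a\ge1/M$ and some $M$-potential $\psi$ satisfy $\mathcal D(a,\psi)\le-D+4\gamma$.

Sion's theorem, the Donsker–Varadhan formula and Lemma B.1(i) provide $a\ge0$ and a continuous $\psi_0$ with
$$
Pe^{-\psi_0}=1,\qquad\mathcal D(a,\psi_0)\le-D+\gamma .
$$
Put $\phi_i=\psi_0^a(z_i)$. Let $B_i$ be the ball of radius $\varepsilon/2$ about $z_i$, and let $h$ be the $P$-density of $\frac1n\sum_iP(\cdot\mid B_i)$. Since $n\varepsilon^d\asymp1$, expanding the square gives $\mathbb E\,Ph^2\le C$. Thus $Ph^2\le C/\gamma$ with probability at least $1-\gamma$.

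On $B_i$ we have $\psi_0\le\phi_i+a\varepsilon^2/4w^2$. Since $D\ge0$, it follows that
$$
-\log Ph^2\le-P(h\log h)\le P(h\psi_0)\le1-\frac{3a\varepsilon^2}{4w^2}.
$$
Hence $a\le A$ for a constant $A=A(\gamma)$. Using $v_+^2\le2e^v$, we get for large $M_1=M_1(\gamma)$
$$
\frac1n\sum_i(-\phi_i-M_1)_+\le P\big[h\,(A-M_1-\psi_0)_+\big]\le\big(2e^{A-M_1}Ph^2\big)^{1/2}\le\gamma .
$$
Take also $e^{-M_1}\le\gamma$, and set
$$
\psi(z)=\min\Big\{M_1,\ \min_i\big[\max(\phi_i,-M_1)+a\|z-z_i\|^2/w^2\big]\Big\}.
$$
This is an $M$-potential for some $M=M(\gamma)\ge1/\gamma$. It satisfies $\psi\ge\min(M_1,\psi_0)$ and $\psi^a(z_i)\le\max(\phi_i,-M_1)$. Therefore $\mathcal D(a+\gamma,\psi)\le-D+4\gamma$, which proves the claim.

**Step 2: shuffling.** Apply Lemma B.4 with $y_i=z_i$, and let $D'$ be the value of $D$ for $y'_{1:n}$. Work on the event, of probability at least $1-2\gamma$, that Step 1 succeeds for both samples.

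Transfer the dual solution for $z_{1:n}$ to $y'_{1:n}$ using $S^-$. Since $S^-$ preserves $\bar P$, this changes $Pe^{-\psi}$ by $o(1)$. Hence
$$
-D'\le-D+4\gamma+o_P(1).
$$

Now let $(a,g)$ be the dual solution for $y'_{1:n}$. Set $k=\log\overline{e^{-g}}$ and $\psi=g\circ S+k$. Lemma B.4(ii), applied to $e^{-g}$, gives $\|e^{-\psi}-1\|_{\rm fib}=o_P(1)$. Thus $q^\circ\propto pe^{-\psi}$ has normaliser $1+o_P(1)$ uniformly in $x$, and $\beta(q^\circ)=o_P(1)$.

Jensen's inequality gives $Pk\le\log Pe^{-g}+o(1)$. Moreover $\tilde P\ell=P\ell+o_P(1)$ uniformly over the ball. By Lemma B.4(i),
$$
R_\varepsilon(q^\circ)\le P\ell+a\varepsilon^2/w^2+P_n\psi^a+o_P(1)\le P\ell-D+8\gamma+o_P(1).
$$
On the other hand, every $q\in\mathcal Q$ satisfies
$$
R_\varepsilon(q)\ge P^\circ\ell_q=P\ell-D+\mathrm{KL}(P^\circ\|m\otimes q)+o_P(1).
$$
So this divergence is at most $8\gamma+o_P(1)$ for both $q^\circ$ and $\hat q$. By Pinsker's inequality, and since $\gamma$ is arbitrary,
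$$
\beta(\hat q)=o_P(1),\qquad\mathrm{TV}(P^\circ,m\otimes\hat q)=o_P(1).
$$

**Step 3: the ball stays away from $P$.** Take the potential $\psi$ of Lemma B.3 with $\gamma=(1-c^2)/2$. Then
$$
P^\circ\psi\le P_n\psi^1+\varepsilon^2/w^2\le P\psi-(1-c^2)/2+o(1).
$$
Since $\psi$ is bounded by a constant, $\mathrm{TV}(P^\circ,P)$ is bounded below by a positive constant with probability tending to one. By Step 2, so is $\mathrm{TV}(P,m\otimes\hat q)$. Lemma A.2 now gives both coverage statements. ∎

### B.5 Proof of Proposition 4.3

Let $\Delta=\mathrm{KL}(P\|m\otimes\hat q)$, and let $\|\cdot\|_P$ denote the $L^2(P)$ norm. The losses are bounded, so $\|\ell_{\hat q}-\ell\|_P^2\le C\Delta$. Bernstein's inequality and a union bound over the net give
$$
P_n(\ell_{\hat q}-\ell)\ge\Delta/2-O_P(v_n/n).
$$
Since $v_n=o(n)$, the empirical averages of the gradient terms below converge uniformly over $\mathcal Q_n$. The hypothesis on $J(\hat q)$ therefore implies
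$$
\Delta/2+\varepsilon\|\nabla\ell_{\hat q}\|_P\le\varepsilon\Omega+o_P(\varepsilon). \tag{15}
$$
Thus $\ell_{\hat q}\to\ell$ in $L^2(P)$, in probability. The gradients are bounded, so they converge weakly, and
$$
\|\nabla\ell_{\hat q}\|_P^2=\Omega^2+\|\nabla\ell_{\hat q}-\nabla\ell\|_P^2+o_P(1).
$$
Substituting into (15) yields $\Delta=o_P(\varepsilon)$ and $\|\nabla\ell_{\hat q}-\nabla\ell\|_P=o_P(1)$.

Let $k(x)=\int f\hat q\,d\theta$. For almost every $x$,
$$
\nabla k=\int(\nabla_xf-f\nabla_x\ell_{\hat q})\,\hat q\,d\theta .
$$
Both $k$ and $\nabla k$ vanish when $\hat q$ is replaced by $p$. Hence $Pk^2\le C\Delta$ and $\|\nabla k\|_P=o_P(1)$. Bernstein's inequality over the net gives $(P_n-P)k=o_P(\varepsilon)$, and $P_nf=O_P(n^{-1/2})$.

The derivative condition reads
$$
-P_n(f-k)-\varepsilon\,\frac{P_n[\nabla\ell_{\hat q}\cdot\nabla(f-k)]}{(P_n\|\nabla\ell_{\hat q}\|^2)^{1/2}}=o_P(\varepsilon).
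$$
It follows that
$$
(m\otimes\hat q)f=Pk=\frac\varepsilon\Omega P[\nabla\ell\cdot\nabla f]+o_P(\varepsilon)=\varepsilon\int_0^\alpha G+o_P(\varepsilon).
$$
By Lemma A.1, the left side equals $\int_0^\alpha\Gamma_{\hat q}+O(\Delta)$. ∎
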